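\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\title{A Converse Theory of Saddle Flow Dynamics: Hidden Convexity-Concavity and Self-Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work shows that strong convexity-strong concavity, the standard sufficient condition for exponential convergence of saddle flow dynamics, is necessary for contraction in the right coordinates, and that these coordinates need not be known. First, a saddle flow contracts at rate $c$ in some inner product if and only if a Lorentz transformation, which leaves the flow unchanged, makes the function strongly convex-strongly concave with modulus $c$. For every class of functions defined by two-sided Hessian bounds, we prove that no other metric does better. The worst-case contraction rate equals the best modulus, and both are given by an eigenvalue test on a product of two matrices. Second, we design a state-augmented flow that learns its own preconditioner. It is not told which variables to minimize, yet it converges globally and exponentially at a rate within an absolute constant of that certified by the best linear preconditioner. As applications, we find the exact contraction rate of primal-dual dynamics, and show that every contracting first-order method in a broad family is the saddle flow of a strongly convex-strongly concave function.
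\end{abstract}

\section{Introduction}

Continuous-time models let us study optimization algorithms with the tools of stability theory. For constrained problems and zero-sum games the basic model is the saddle flow, which descends in one group of variables and ascends in the other. Its analysis goes back to \cite{arrow}, and its asymptotic behavior for convex-concave functions is now well understood \cite{cherukuri,holding}.

Exponential convergence has been approached in many ways. These include quadratic Lyapunov functions with cross terms \cite{quli,li}, integral quadratic constraints \cite{dhingra}, contraction theory \cite{cisneros}, Riemannian metrics \cite{bansode}, and error bounds \cite{ozaslan}. Each gives a sufficient condition and a lower bound on the rate. In the converse direction, \cite{davydov,absolute} characterize when one constant quadratic metric certifies contraction for a whole class of nonlinearities.

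You, Liu and Mallada \cite{ylm} proposed to organize the subject around one property of the function. They showed that the saddle flow of a $\mu$-strongly convex, $q$-strongly concave function converges at rate $\min\{\mu,q\}$. They then derived algorithms by transforming Lagrangians until this property holds, using changes of variables, proximal regularization and partial minimization. This program raises two questions. How much is lost by insisting on strong convexity-strong concavity, when so many other metrics and Lyapunov functions are available? And must the transformation be found by hand for each problem?

In this paper we show that, for contraction, nothing is lost, and that a flow can find a linear transformation by itself. We do not assume convexity-concavity in the given coordinates. Our contributions are the following.
\begin{itemize}
\item \emph{Converse Theorem:} A saddle flow contracts in an inner product exactly when the function is strongly convex-strongly concave after a Lorentz transformation, with modulus equal to the rate (Theorem~\ref{th:quadratic}).
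\item \emph{Exact Rate in Arbitrary Metrics:} For a class of functions with given Hessian bounds, no norm or Riemannian metric certifies a better worst-case contraction rate, even if it is tailored to each function. The rate has an explicit formula (Theorem~\ref{th:main}).
\item \emph{Self-Preconditioning Flow:} One autonomous flow converges exponentially for every smooth function that is strongly convex-strongly concave in some unknown linear coordinates. Its rate is at least $1/66$ of the rate certified by the best preconditioner of unit norm, in every dimension (Theorem~\ref{th:flow}).
\item \emph{Applications to Constrained Convex Optimization:} We compute the exact contraction rate of primal-dual dynamics. We also show that the approach of \cite{ylm} is complete for contraction of linear first-order methods with a symmetric transfer matrix (Corollaries~\ref{cor:pd} and~\ref{cor:complete}).
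\end{itemize}

\subsubsection*{Organization}
Section~\ref{sec:form} fixes the definitions. Section~\ref{sec:converse} proves the converse theorems, and Section~\ref{sec:flow} develops the self-preconditioning flow. Section~\ref{sec:app} treats constrained optimization, and Section~\ref{sec:concl} concludes.

\subsubsection*{Contributions w.r.t. earlier work}
The averaging in Lemma~\ref{lm:boost} is Willems' construction of compatible storage functions for linear reciprocal systems \cite{willems}. We use the fact that it applies to all Hessians of a function at once. Eigenvalue tests on matrix products appear in \cite{shorten} for common quadratic Lyapunov functions, and complex symmetry was exploited for structured singular values in \cite{yamamoto}. Incremental stability has been related to time-varying linear systems in \cite{fromion}, and varying curvature was used to destabilize Nesterov's method in \cite{attia}. To our knowledge, the equality in Theorem~\ref{th:main} is new.

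Unknown control directions are classically handled by Nussbaum gains or by sweeping through a dense set of controllers \cite{nussbaum,martensson}. Our flow performs no such search. It evaluates the gradient at the zero of a learned affine map, an idea from regret minimization \cite{gordon} that also underlies the ellipsoid methods of \cite{evi,dfz}. The method of \cite{su} needs no splitting of the variables either, but assumes uniformly nondegenerate Hessians. Theorem~\ref{th:flow} needs only an inequality relative to the solution.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle\cdot,\cdot\rangle$ for the Euclidean and trace inner products, and $\otimes$ for the Kronecker product. For a complex vector $u$, $\bar u$ is its conjugate, $u^T$ its transpose, and $u^*=\bar u^T$.

\section{Problem Formulation}\label{sec:form}

Let $S:\R^N\to\R$ be continuously differentiable, with $z=(x,y)\in\R^n\times\R^m$ and $N=n+m$. With $J:=\diag(I_n,-I_m)$, the saddle flow dynamics of $S$ are
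\begin{equation}\label{eq:flow}
\dot z=-J\nabla S(z).
\end{equation}

\begin{definition}[Modulus]
$S$ has modulus $c\ge0$ if $S(z)-\frac c2z^TJz$ is convex in $x$ and concave in $y$.
\end{definition}

For $c>0$ this is strong convexity-strong concavity with both constants equal to $c$. By \cite{rockafellar}, it is equivalent to the case $P=I$ of
\begin{equation}\label{eq:secant}
\langle P(z-z'),J\nabla S(z)-J\nabla S(z')\rangle\ge c\,(z-z')^TP(z-z')
\end{equation}
for all $z,z'$. For $P\succ0$, \eqref{eq:secant} says that the distance between trajectories, measured with $P$, decays at rate $c$. We will also use a much weaker notion.

\begin{definition}[Contraction]\label{def:contraction}
A flow contracts at rate $c>0$ if for every bounded set there is a $K$ such that any two trajectories starting in that set satisfy
\[
\|z(t)-z'(t)\|\le Ke^{-ct}\|z(0)-z'(0)\|,\qquad t\ge0 .
\]
\end{definition}

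For a flow with an equilibrium, this follows from contraction at rate $c$ in any norm or any complete Riemannian metric, since these are equivalent to the Euclidean metric on compact sets.

\begin{definition}[Lorentz Transformation]
A real matrix $T$ is a Lorentz transformation if $T^TJT=J$.
\end{definition}

Such a matrix satisfies $T^{-1}J=JT^T$. Hence the substitution $z=Tz'$ turns \eqref{eq:flow} into the saddle flow of $S\circ T$. The dynamics are the same, but the modulus can change, because $T$ mixes $x$ with $y$.

Convergence theorems are usually stated for all functions with given curvature bounds, in all dimensions. We formalize this as follows.

\begin{definition}[Curvature Class]
Let $H_-\preceq H_+$ be symmetric $N\times N$ matrices. For $d\ge1$, $\mathcal S_d$ is the set of continuously differentiable $S$ on $\R^N\otimes\R^d$ such that $S(z)-\frac12z^T(H_-\otimes I_d)z$ is convex and $S(z)-\frac12z^T(H_+\otimes I_d)z$ is concave. Their saddle flows use $J\otimes I_d$ in place of $J$.
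\end{definition}

Thus every scalar variable is replaced by a vector of length $d$. Functions in $\mathcal S_d$ have Lipschitz gradients. We write
\[
H_0:=\tfrac12(H_++H_-),\qquad \Delta:=\tfrac12(H_+-H_-)=C^TC,
\]
where $C$ is any real factor, and $H_\theta:=H_0+\theta\Delta$.

\section{Necessity of Strong Convexity-Strong Concavity}\label{sec:converse}

This section first treats one function and quadratic metrics, and then a curvature class and arbitrary metrics.

\subsection{Quadratic Metrics}

\begin{lemma}\label{lm:boost}
For every $P\succ0$ there is a Lorentz transformation $T$ with the following property. If $H$ is symmetric and
\begin{equation}\label{eq:lmi}
P(JH-cI)+(JH-cI)^TP\succeq0,
\end{equation}
then the diagonal blocks of $T^THT$ satisfy $(T^THT)_{xx}\succeq cI$ and $(T^THT)_{yy}\preceq-cI$.
\end{lemma}
\begin{proof}
Diagonalize $P$ and $J$ simultaneously by congruence, then rescale and permute the columns. This gives a $T$ with $T^TJT=J$ and $\Lambda:=T^TPT$ diagonal and positive. Put $X:=JT^THT-cI$. Congruence by $T$ turns \eqref{eq:lmi} into
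\[
\Lambda X+X^T\Lambda\succeq0 .
\]
Since $X^T=JXJ$ and $\Lambda$ commutes with $J$, congruence by $\Lambda^{-1}J$ gives the same inequality for $\Lambda^{-1}$. It therefore holds for $\frac12(\Lambda+\Lambda^{-1})$. The iteration $\Lambda\mapsto\frac12(\Lambda+\Lambda^{-1})$ converges to $I$, so $X+X^T\succeq0$. The diagonal blocks of this inequality are the claim.
\end{proof}

\begin{theorem}\label{th:quadratic}
Let $c\ge0$. Then \eqref{eq:secant} holds for some $P\succ0$ if and only if $S\circ T$ has modulus $c$ for some Lorentz transformation $T$.
\end{theorem}
\begin{proof}
If $S\circ T$ has modulus $c$, take $P=T^{-T}T^{-1}$. Conversely, \eqref{eq:secant} is preserved by mollification, and every Hessian of a mollification $S_\epsilon$ then satisfies \eqref{eq:lmi}. The matrix $T$ in Lemma~\ref{lm:boost} depends only on $P$. So each $S_\epsilon\circ T$ has modulus $c$, and so does the pointwise limit $S\circ T$.
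\end{proof}

The cross terms in a quadratic contraction metric can therefore always be traded for a change of variables, at no cost in the rate.

\subsection{Arbitrary Metrics}

We next show that leaving quadratic metrics gains nothing on a curvature class. Let $c_\star$ be the least real $c$ for which
\begin{equation}\label{eq:test}
(JH_+-cI)(JH_--cI)
\end{equation}
has an eigenvalue in $(-\infty,0]$. Lemma~\ref{lm:critical} below shows that $c_\star$ exists.

\begin{theorem}\label{th:main}
Let $c>0$.
\begin{enumerate}
\item[(a)] If $c<c_\star$, there is a Lorentz transformation $T$ such that $S\circ(T\otimes I_d)$ has modulus $c$ for all $d$ and all $S\in\mathcal S_d$. All these saddle flows contract at rate $c$, with $K=\|T\|^2$.
\item[(b)] If $c>c_\star$, there is an $S\in\mathcal S_4$, stationary at the origin, whose saddle flow does not contract at rate $c$. It has the form
\[
S(z)=\tfrac12z^T(H_0\otimes I_4)z+\psi((C\otimes I_4)z),
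\]
where $\nabla\psi$ is $1$-Lipschitz.
\end{enumerate}
\end{theorem}

In words, if $c_\star>0$, it is both the supremum of the contraction rates valid for the whole class and the supremum of the moduli attainable by a Lorentz transformation. If $c_\star\le0$, neither is positive.

The proof uses two auxiliary objects. For real $\omega$ and $\theta$, set
\[
\mathbf A(\omega,\theta):=\begin{bmatrix}JH_\theta&-\omega I\\ \omega I&JH_{-\theta}\end{bmatrix}.
\]
Separating real and imaginary parts shows that a real $c$ is an eigenvalue of $\mathbf A(\omega,\theta)$ if and only if
\begin{equation}\label{eq:mode}
(sJ+H_0)u+\theta\Delta\bar u=0,\qquad s=-c+i\omega,
\end{equation}
has a nonzero solution $u\in\C^N$. We also use the transfer matrix
\[
G(s):=C(sJ+H_0)^{-1}C^T,
\]
which is complex symmetric.

\begin{lemma}\label{lm:critical}
The number $c_\star$ exists and is an eigenvalue of $\mathbf A(\omega,1)$ for some $\omega$. If $c<c_\star$ and $\theta\in[0,1]$, then \eqref{eq:mode} has no nonzero solution for any $\omega$.
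\end{lemma}
\begin{proof}
We have
\[
\det(\mathbf A(\omega,1)-cI)=\det\big((JH_+-cI)(JH_--cI)+\omega^2I\big).
\]
So the numbers $c$ that meet the test \eqref{eq:test} are the real eigenvalues of the matrices $\mathbf A(\omega,1)$. They form a closed set that is bounded below.

Suppose that $c$ is a real eigenvalue of $\mathbf A(\omega,\theta)$ with $\theta\in[0,1]$. We claim that $\mathbf A(\omega,1)$ has a real eigenvalue $c'\le c$. Consider the symmetric matrix
\begin{multline*}
\diag(J,-J)\,(\mathbf A(\omega,\theta)-cI)\\
=\begin{bmatrix}H_0-cJ&-\omega J\\-\omega J&-H_0+cJ\end{bmatrix}+\theta\begin{bmatrix}\Delta&0\\0&\Delta\end{bmatrix},
\end{multline*}
with eigenvalues $\lambda_1(\theta)\ge\dots\ge\lambda_{2N}(\theta)$. They are nondecreasing in $\theta$. At $\theta=0$ the matrix anticommutes with $\left[\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right]$, so $\lambda_N(0)=-\lambda_{N+1}(0)\ge0$.

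By assumption, $\lambda_j(\theta)=0$ for some $j$. If $j>N$, then $\lambda_{N+1}(\theta)\ge0$. If $j\le N$, then $\lambda_N(0)=0$ and hence $\lambda_{N+1}(0)=0$. In both cases $\lambda_{N+1}(1)\ge0$. As $c\to-\infty$, the matrix divided by $|c|$ tends to $\diag(J,-J)$, so $\lambda_{N+1}(1)$ becomes negative. It therefore vanishes at some $c'\le c$, which proves the claim.

For $\theta=0$, any eigenvalue $-s$ of $JH_0$ gives a solution of \eqref{eq:mode}. By the claim, the set defining $c_\star$ is nonempty. The claim also gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Put $X:=JH_0-cI$ and $B:=JC^T$. Lemma~\ref{lm:critical} with $\theta=0$ shows that all eigenvalues of $X$ have positive real part. Moreover, $C(i\omega I+X)^{-1}B=G(-c+i\omega)$.

Suppose that $\varrho:=\|G(s)\|\ge1$ for some $s=-c+i\omega$. By the Takagi factorization \cite{horn}, a complex symmetric matrix of norm $\varrho$ has a vector $a\ne0$ with $G(s)\bar a=\varrho a$. Replacing $a$ by $ia$ gives $G(s)\bar a=-\varrho a$. Then
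\[
u:=-\varrho^{-1}(sJ+H_0)^{-1}C^T\bar a
\]
satisfies $Cu=a$. So $u$ solves \eqref{eq:mode} with $\theta=1/\varrho$, contradicting Lemma~\ref{lm:critical}. Since $G$ vanishes at infinity, we conclude that $\sup_\omega\|G(-c+i\omega)\|<1$.

For a stable system with gain below one, the strict bounded real lemma \cite{zdg} provides a $P\succ0$ with
\[
PX+X^TP\succ PBB^TP+C^TC .
\]
Since $JH_\pm-cI=X\pm BC$ and $(PB\pm C^T)(PB\pm C^T)^T\succeq0$, both $H_+$ and $H_-$ satisfy \eqref{eq:lmi}. Lemma~\ref{lm:boost} gives one $T$ with
\[
(T^TH_-T)_{xx}\succeq cI,\qquad (T^TH_+T)_{yy}\preceq-cI .
\]
By the definition of $\mathcal S_d$, $S\circ(T\otimes I_d)$ has modulus $c$. Finally, $\|T^{-1}\|=\|T\|$ gives the value of $K$.
\end{proof}

The idea behind part (b) is that a Hessian rotating at frequency $\omega$ slows the flow down to the rate $c_\star$. We create this rotation inside one time-invariant function, by using a decaying trajectory as a clock.

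\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Take $\omega$ and $u\ne0$ solving \eqref{eq:mode} with $\theta=1$ and $s=-c_\star+i\omega$. If $sJ+H_0$ is singular, then $JH_0$ has an eigenvalue with real part $c_\star<c$, and $\psi=0$ suffices. Otherwise $Cu\ne0$ and $Cu=-G(s)\overline{Cu}$, so $G$ is not identically zero. By continuity of eigenvalues, we can fix $\theta\in(0,1)$ such that $\mathbf A(\omega,\theta)$ has an eigenvalue with real part less than $c$.

\emph{Step 1: The clock.} We claim that for some $\theta'\in(-1,1)$ the matrix $JH_{\theta'}$ has an eigenvector $\zeta_0\in\C^N$ with $C\zeta_0\ne0$. If not, every eigenvalue of every $JH_{\theta'}$ is an eigenvalue of $JH_0$. By continuity, the characteristic polynomial does not depend on $\theta'$. Hence $\det(I+\theta'G(s'))=1$ for all $\theta'\in(-1,1)$ and all large real $s'$. The real symmetric matrices $G(s')$ then vanish, and so does the rational function $G$, a contradiction.

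Let $\lambda$ be the eigenvalue of $\zeta_0$, and normalize $\|C\zeta_0\|=1$. If $\re\lambda\le0$, then $\psi=\frac{\theta'}2\|\cdot\|^2$ suffices. So assume $\re\lambda>0$, and put $\nu:=\omega/\re\lambda$.

\emph{Step 2: The function.} Identify $\R^N\otimes\R^4$ with the pairs $(u,\zeta)\in\C^N\times\C^N$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For small $\epsilon>0$, define
\begin{align*}
\psi(a,b)&:=\frac{\theta'}2\|b\|^2+\frac\theta2\,\chi\Big(\epsilon\log\frac{\|a\|}{\|b\|}\Big)\re\big(\|b\|^{2i\nu}a^Ta\big),\\
S(u,\zeta)&:=\tfrac12u^*H_0u+\tfrac12\zeta^*H_0\zeta+\psi(Cu,C\zeta).
\end{align*}
The second term of $\psi$ is set to zero when $a=0$ or $b=0$. It is smooth away from the origin, and vanishes unless $\|a\|\le e^{-1/\epsilon}\|b\|$.

On that set, the derivatives of order $j=1,2$ of the factor $\chi(\cdot)\|b\|^{2i\nu}$ are $O(\epsilon\|a\|^{-j})$. Indeed, differentiating $\chi$ produces a factor $\epsilon$, and differentiating $\|b\|^{2i\nu}$ produces a factor $1/\|b\|\le\epsilon/\|a\|$. As $|a^Ta|\le\|a\|^2$, the real Hessian of $\psi$ is uniformly within $O(\epsilon)$ of the map
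\[
(a',b')\mapsto\big(\theta\,\chi(\cdot)\,\|b\|^{-2i\nu}\,\overline{a'},\ \theta'b'\big).
\]
This map has norm at most $\max\{\theta,|\theta'|\}<1$. Also, $\nabla\psi(a,b)=O(\|a\|+\|b\|)$. For small $\epsilon$, therefore, $\psi$ is continuously differentiable with a $1$-Lipschitz gradient. Hence $S\in\mathcal S_4$ and $\nabla S(0)=0$.

\emph{Step 3: The variational equation.} The curve $u(t)=0$, $\zeta(t)=e^{-\lambda t}\zeta_0$ solves the saddle flow of $S$. Along it, $\|C\zeta(t)\|=e^{-t\re\lambda}$. So $S$ is smooth near each of its points, and $\|C\zeta(t)\|^{-2i\nu}=e^{2i\omega t}$. Near the curve the cutoff equals one and the second term of $\psi$ is quadratic in $a$. A first-order perturbation $u$ thus obeys the decoupled equation
\begin{equation}\label{eq:variational}
\dot u=-J\big(H_0u+\theta e^{2i\omega t}\Delta\bar u\big).
\end{equation}
Writing $u=e^{i\omega t}(u_1+iu_2)$ with $u_1,u_2$ real gives
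\[
\frac{d}{dt}\begin{bmatrix}u_1\\u_2\end{bmatrix}=-\mathbf A(\omega,\theta)\begin{bmatrix}u_1\\u_2\end{bmatrix}.
\]
Contraction at rate $c$ would bound the derivative of the time-$t$ map at $(0,\zeta_0)$ by $Ke^{-ct}$. It would follow that $\|e^{-t\mathbf A(\omega,\theta)}\|\le Ke^{-ct}$ for all $t\ge0$, contradicting the choice of $\theta$.
\end{proof}

\begin{remark}
Equation \eqref{eq:variational} is itself the saddle flow of a time-varying quadratic function in $\mathcal S_2$ with a fixed stationary point. So if the function may vary in time, $c_\star$ is also the exact worst-case rate of ordinary exponential convergence. For a fixed function, convergence is weaker than contraction; see Remark~\ref{rm:hb}.
\end{remark}

\section{Self-Preconditioning Saddle Flow Dynamics}\label{sec:flow}

Section~\ref{sec:converse} locates the source of contraction in a hidden choice of coordinates. We now design a flow that benefits from such coordinates without being given them.

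\subsection{Linear Certificates}

\begin{assumption}[Linear Certificate]\label{as:cert}
There are a point $z_\star$, a matrix $M$ with $\|M\|\le1$, and constants $0<\gamma\le L$ such that, for all $z$,
\begin{align*}
\langle\nabla S(z),M(z-z_\star)\rangle&\ge\gamma\|z-z_\star\|^2,\\
\|\nabla S(z)\|&\le L\|z-z_\star\|.
\end{align*}
\end{assumption}

The first inequality says that the preconditioned flow $\dot z=-M^T\nabla S(z)$ reduces the distance to $z_\star$ at rate $\gamma$. The matrix $M$ need not be symmetric or definite. In the setting of \cite{ylm} we may take $M=J$ and $\gamma=\min\{\mu,q\}$. For a quadratic function with nonsingular Hessian $H$, including a bilinear one, we may take $M=\operatorname{sign}(H)$ and $\gamma=\|H^{-1}\|^{-1}$. The next result shows how widely the assumption holds.

\begin{proposition}\label{prop:cert}
Let $\nabla S$ be Lipschitz with $\nabla S(z_\star)=0$. Assumption~\ref{as:cert} holds in each of the following cases.
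\begin{enumerate}
\item[(a)] $S\circ T$ has positive modulus for some invertible $T$ and some splitting $N=n+m$.
\item[(b)] Some flow $\dot\zeta=-\mathsf A\zeta-\mathsf B\nabla S(\mathsf C\zeta)$, of any state dimension, has a matrix $\Gamma$ with $\mathsf A\Gamma=0$ and $\mathsf C\Gamma=I$, and a Lyapunov function $V=(\zeta-\Gamma z_\star)^TP(\zeta-\Gamma z_\star)$ with $P\succ0$ and $\dot V\le-2cV$, $c>0$.
\item[(c)] $S\in\mathcal S_d$, and $H_\theta$ is nonsingular for all $\theta\in[-1,1]$.
\end{enumerate}
\end{proposition}
\begin{proof}
In case (a), \eqref{eq:secant} for $S\circ T$ gives
\[
\langle\nabla S(z),TJT^{-1}(z-z_\star)\rangle\ge c\|T^{-1}(z-z_\star)\|^2 .
\]
In case (b), evaluating $\dot V\le-2cV$ at $\zeta=\Gamma z$ gives
\[
\langle\nabla S(z),\mathsf B^TP\Gamma(z-z_\star)\rangle\ge c\,(z-z_\star)^T\Gamma^TP\Gamma(z-z_\star),
\]
and $\Gamma$ is injective. In both cases it remains to normalize the matrix on the left.

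Case (c) is a classical observation \cite{llm}. The matrices $H_-$ and $H_+$ have the same inertia. The positive spectral subspace of $H_-$ and the negative one of $H_+$ meet only at zero, so they are complementary. After tensoring with $\R^d$, $S$ is strongly convex along the first and strongly concave along the second. Thus (a) applies.
\end{proof}

Case (b) allows momentum and the state augmentation of \cite{ylm}. The condition in (c) cannot be dropped, since otherwise the class contains a quadratic with a line of stationary points.

\subsection{Exponential Convergence}

As in \cite{ylm}, we keep a virtual copy $\hat z$ of the variable. We add a length scale $r>0$, a time constant $\tau>0$, and an orthogonal matrix
\[
R=\begin{bmatrix}Q&w\\v^T&\eta\end{bmatrix}\in\R^{(N+1)\times(N+1)},\qquad \eta\in\R .
\]
The last row of $R$ is a point on the unit sphere. Its central projection is the point $z$ at which we evaluate the gradient:
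\begin{equation}\label{eq:probe}
z:=\hat z+\frac r\eta\,v,\qquad g:=\frac\eta r\,\nabla S(z).
\end{equation}
Given a design parameter $k\in[1,N]$, the self-preconditioning dynamics are
\begin{subequations}\label{eq:spf}
\begin{align}
\dot R&=\begin{bmatrix}0&g\\-g^T&0\end{bmatrix}R,\label{eq:roll}\\
\tau\dot{\hat z}&=r\eta v,\\
\tau\dot r&=r\big(\|v\|^2-\tfrac12\big),\label{eq:zoom}\\
\dot\tau&=\frac{\|v\|^2}{6k+18}.\label{eq:tau}
\end{align}
\end{subequations}
Equation \eqref{eq:roll} describes a sphere rolling without twisting \cite{jurdjevic}, and it keeps $R$ orthogonal. The other equations recenter and rescale the projection. Neither $J$, $M$, $\gamma$ nor $L$ appears.

Orthogonality gives $Q^TQ=I-vv^T$ and $Q^Tw=-\eta v$. For $\eta\ne0$ it follows that $Q^{-1}=Q^T-vw^T/\eta$, and \eqref{eq:spf} yields
\begin{equation}\label{eq:affine}
\dot z=-Q^{-1}\nabla S(z)+\frac{z-\hat z}{2\tau},\quad
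\dot Q=\frac{\nabla S(z)(z-\hat z)^T}{r^2+\|z-\hat z\|^2}.
\end{equation}
So $Q^{-1}$ is a preconditioner that is learned by rank-one updates. With $R(0)=\diag(J,1)$ the motion starts in the direction of the saddle flow.

The estimate $Q$ may have to pass through a singular matrix, for instance when the roles of $x$ and $y$ were guessed wrongly. On the sphere this is just a crossing of the equator $\eta=0$. There we let $g$ range over the closed convex hull of its limit values, and understand \eqref{eq:spf} as a differential inclusion. Remark~\ref{rm:finite} gives a continuous alternative.

\begin{theorem}\label{th:flow}
Let Assumption~\ref{as:cert} hold. Start \eqref{eq:spf} from any $\hat z(0)=z_0\ne z_\star$, any orthogonal $R(0)$, any $\tau(0)=\tau_0>0$, and $r(0)=\tau_0\|\nabla S(z_0)\|$. Put
\[
\bar\tau:=\max\Big\{3\tau_0+\frac3\gamma,\ \frac{33N}{k\gamma}\Big\}.
\]
Solutions exist, every solution extends to all $t\ge0$, and
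\[
\|\hat z(t)-z_\star\|\le k\tau_0L\Big(\frac{\bar\tau}{\tau_0}\Big)^{6k+18}e^{-t/(2\bar\tau)}\,\|z_0-z_\star\| .
\]
Moreover, $v(t)\to0$. Hence $z(t)$ is eventually finite and converges to $z_\star$ at the same rate, and $\|Q(t)^{-1}\|\to1$.

In particular, for $k=N$ and any $\tau_0\le10/\gamma$, the rate is $\gamma/66$.
\end{theorem}

\begin{proof}
Replace $M$ by $(k/N)M$ and put $\gamma':=k\gamma/N$. Then $\|M\|\le1$, and the singular values of $M$ sum to at most $k$. Define
\[
e:=\frac{z_\star-\hat z}r,\qquad h:=\sqrt{1+\|e\|^2},\qquad a:=v-\eta e .
\]
For $\eta\ne0$ we have $a=\frac\eta r(z-z_\star)$, so Assumption~\ref{as:cert} gives
\begin{equation}\label{eq:sector}
\langle g,Ma\rangle\ge\gamma'\|a\|^2,\qquad\|g\|\le L\|a\| .
\end{equation}
These inequalities survive limits and convex combinations in $g$, so they also hold at $\eta=0$. The inclusion is thus upper semicontinuous with nonempty compact convex values, and it has local solutions \cite{aubin}. Derivatives below are taken almost everywhere.

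\emph{Step 1: Two identities and an estimate.} Using $\|v\|^2+\eta^2=1$, we obtain from \eqref{eq:spf} that
\begin{equation}\label{eq:edot}
\tau\dot e=-\eta v-\big(\tfrac12-\eta^2\big)e=-\tfrac12e-\eta a .
\end{equation}
Since the last row and the last column of $R$ are unit vectors, $\|w\|=\|v\|$. We claim that
\begin{equation}\label{eq:angle}
h\|v\|\le\|e\|+\|a\| .
\end{equation}
Write $\|v\|=\sin\alpha$, $|\eta|=\cos\alpha$ and $\|e\|=\tan\beta$, so that $h=1/\cos\beta$. Then
\[
\|a\|\ge\big|\,\|v\|-|\eta|\,\|e\|\,\big|=h\,|\sin(\alpha-\beta)| .
\]
Now \eqref{eq:angle} follows from $\sin\alpha\le\sin\beta+|\sin(\alpha-\beta)|$.

\emph{Step 2: The Lyapunov function.} Consider
\[
\Phi:=2k-\langle Q,M\rangle+\langle w,Me\rangle+8h .
\]
As $|\langle Q,M\rangle|\le k$ and $|\langle w,Me\rangle|\le h$, we have
\begin{equation}\label{eq:bounds}
k+7h\le\Phi\le(3k+9)h .
\end{equation}
From $\dot Q=gv^T$ and $\dot w=\eta g$,
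\[
\dot\Phi=-\langle g,Ma\rangle+\langle w,M\dot e\rangle+\frac8h\langle e,\dot e\rangle .
\]
Abbreviate $E:=\|e\|$ and $D:=\|a\|$. By \eqref{eq:sector}--\eqref{eq:angle},
\[
\tau\dot\Phi\le-\tau\gamma'D^2+\frac{(E+D)(\frac12E+D)-4E^2+8ED}{h}.
\]
By \eqref{eq:tau}, \eqref{eq:bounds} and \eqref{eq:angle},
\[
\dot\tau\,\Phi\le\frac h2\|v\|^2\le\frac{(E+D)^2}{2h}.
\]
Adding the two estimates gives
\begin{align*}
\frac{d}{dt}(\tau\Phi)&\le-\tau\gamma'D^2+\frac{-3E^2+\frac{21}2ED+\frac32D^2}{h}\\
&\le\Big(\frac{11}h-\tau\gamma'\Big)D^2 .
\end{align*}

\emph{Step 3: Boundedness.} Whenever $\tau\Phi>11(3k+9)/\gamma'$, \eqref{eq:bounds} gives $\tau h>11/\gamma'$, so $\tau\Phi$ cannot increase. Initially $\|\nabla S(z_0)\|\ge\gamma\|z_0-z_\star\|$, and hence $\tau_0h(0)\le\tau_0+1/\gamma$. Therefore
\[
\tau\Phi\le(3k+9)\max\Big\{\tau_0+\frac1\gamma,\frac{11}{\gamma'}\Big\}=(k+3)\bar\tau .
\]
With the lower bound in \eqref{eq:bounds}, this yields
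\begin{equation}\label{eq:apriori}
\tau_0\le\tau\le\bar\tau,\qquad\tau h<k\bar\tau .
\end{equation}

\emph{Step 4: The rate.} Integrating \eqref{eq:zoom} with the help of \eqref{eq:tau} gives
\[
r(t)=r(0)\Big(\frac{\tau(t)}{\tau_0}\Big)^{6k+18}\exp\Big(-\int_0^t\frac{dt'}{2\tau(t')}\Big).
\]
Together with \eqref{eq:apriori}, this keeps the state in a compact subset of $\{r>0,\tau>0\}$ on bounded time intervals. So solutions are global. The stated bound follows from
\[
\|\hat z-z_\star\|\le rh\le\frac{k\bar\tau}{\tau}\,r,\qquad r(0)\le\tau_0L\|z_0-z_\star\| .
\]
Finally, \eqref{eq:tau} and \eqref{eq:apriori} give $\int_0^\infty\|v\|^2dt<\infty$, while $\|\dot v\|\le\|g\|\le L(1+\|e\|)$ is bounded. Hence $v\to0$. The remaining claims follow from $z-\hat z=rv/\eta$ and $\|Q^{-1}\|=1/|\eta|$.
\end{proof}

\begin{remark}
Any flow can be sped up by rescaling time, so rates are comparable only at equal gain. The limit $\|Q^{-1}\|\to1$ shows that \eqref{eq:affine} competes fairly with preconditioners of unit norm. Take $\tau_0=1/L$. For $k=N$, the price of not knowing $M$ is the constant $66$ and a delay of order $N\log(2L/\gamma)/\gamma$, but the bound on the overshoot is exponential in $N$. For $k=1$, that bound is polynomial in $NL/\gamma$ and the rate is $\gamma/(66N)$.
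\end{remark}

\begin{remark}\label{rm:finite}
Evaluations near infinity can be avoided. For $|\eta|<\delta$, replace $g$ by the linear interpolation in $\eta$ between its values $g_\pm$ at $\eta=\pm\delta$. All gradients are then evaluated within distance $r/\delta$ of $\hat z$, and the vector field is locally Lipschitz if $\nabla S$ is. Theorem~\ref{th:flow} holds with $\gamma/2$ in place of $\gamma$, provided that $\delta\le\gamma\tau_0/(20Lk\bar\tau)$ for the corresponding $\bar\tau$.

To see this, put $a_\pm:=v\mp\delta e$. While $\|e\|\le k\bar\tau/\tau_0$ and $|\eta|<\delta$, we have $\|a\|\ge4/5$ and $\|a-a_\pm\|\le\frac\gamma{8L}\|a\|$. For the original $M$,
\[
\langle g_\pm,Ma\rangle\ge\gamma\|a_\pm\|^2-L\|a_\pm\|\,\|a-a_\pm\|\ge\tfrac\gamma2\|a\|^2 ,
\]
and $\|g_\pm\|\le\frac98L\|a\|$. The proof then applies, and the strict bound in \eqref{eq:apriori} keeps $\|e\|$ in the required range.
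\end{remark}

\section{Applications to Constrained Convex Optimization}\label{sec:app}

We apply Theorem~\ref{th:main} to the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ f(x)\quad\text{s.t.}\quad Ax=b .
\end{equation}

\begin{assumption}\label{as:pd}
The cost $f$ is $\mu$-strongly convex with $l$-Lipschitz gradient. The smallest eigenvalue of $AA^T$ is $\kappa>0$.
\end{assumption}

The \emph{worst-case contraction rate} of a method is the supremum of the rates at which it contracts for all such $f$ and all $b$, with constraint matrices $A\otimes I_d$, $d\ge1$. These matrices have the same singular values as $A$.

\subsection{Primal-Dual Dynamics}

\begin{corollary}\label{cor:pd}
Let Assumption~\ref{as:pd} hold. For $a>0$, put
\[
p_\mu:=c^2-\mu c+a^2,\qquad p_l:=c^2-lc+a^2,
\]
and let $c(a)$ be the least $c>0$ such that
\[
p_l\le0\quad\text{or}\quad\big(\sqrt{p_\mu}+\sqrt{p_l}\big)^2\le4a^2-\mu l .
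\]
The worst-case contraction rate of the saddle flow of $f(x)+y^T(Ax-b)$ is the minimum $c_\star$ of $c(a)$ over the singular values $a$ of $A$. It satisfies
\[
\min\Big\{\frac\mu3,\frac\kappa l\Big\}\le c_\star\le\min\Big\{\frac\mu2,\frac{2\kappa}l\Big\}.
\]
\end{corollary}
\begin{proof}
The Lagrangians belong to the curvature class with
\[
H_-=\begin{bmatrix}\mu I&A^T\\A&0\end{bmatrix},\qquad H_+=\begin{bmatrix}lI&A^T\\A&0\end{bmatrix}.
\]
With $C=\sqrt{(l-\mu)/2}\,[\,I\ \ 0\,]$, the function in Theorem~\ref{th:main}(b) is again such a Lagrangian. So it suffices to evaluate the test \eqref{eq:test}.

In singular vector coordinates, $\ker A$ contributes the value $c=\mu$. Each singular value $a$ contributes a $2\times2$ block with determinant $p_\mu p_l$ and trace $p_\mu+p_l+\mu l-4a^2$. While $p_\mu,p_l>0$, this block has a nonpositive eigenvalue exactly when
\[
\big(\sqrt{p_\mu}+\sqrt{p_l}\big)^2\le4a^2-\mu l .
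\]
This never happens for $c\le0$, where $p_\mu,p_l\ge a^2$. For $c>0$ we have $p_l\le p_\mu$, so the block first meets the test at $c(a)$.

If $0<c<\min\{\mu/3,a^2/l\}$, then $p_l>0$ and
\begin{align*}
\big(\sqrt{p_\mu}+\sqrt{p_l}\big)^2-4a^2+\mu l&\ge l(\mu-3c)-\mu c+4c^2\\
&\ge(\mu-2c)^2>0 .
\end{align*}
This gives the lower bound. At $c=\mu/2$, either $p_l\le0$ or
\[
\big(\sqrt{p_\mu}+\sqrt{p_l}\big)^2\le2(p_\mu+p_l)=4a^2-\mu l .
\]
So $c(a)\le\mu/2$, and $\ker A$ plays no role. If $l\ge2a$, then $p_l\le0$ at $c=2a^2/l$. If $l<2a$, then $2a^2/l>\mu/2$. This gives the upper bound.
\end{proof}

Thus the untransformed Lagrangian is already strongly convex-strongly concave in suitable Lorentz coordinates. No upper bound on $AA^T$ is needed for this.

\subsection{General First-Order Dynamics}

Consider any method of the form
\begin{equation}\label{eq:method}
\dot\zeta=-\mathsf A\zeta-\mathsf B\nabla f(\mathsf C\zeta)+\mathsf b,
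\end{equation}
where $\mathsf b$ is linear in $b$. On $d$ copies, each matrix is tensored with $I_d$.

\begin{assumption}\label{as:method}
The triple $(\mathsf A,\mathsf B,\mathsf C)$ is controllable and observable, and $\mathsf C(sI+\mathsf A)^{-1}\mathsf B$ is symmetric.
\end{assumption}

Symmetry is automatic for methods assembled from integrators, scalar gains, multiplications by $A$ and $A^T$, and one gradient evaluation. For these, every $\mathsf C\mathsf A^j\mathsf B$ is a polynomial in $A^TA$.

\begin{corollary}\label{cor:complete}
Let Assumptions~\ref{as:pd} and~\ref{as:method} hold. Let $c_\star$ be the least real $c$ for which
\[
(\mathsf A+l\mathsf B\mathsf C-cI)(\mathsf A+\mu\mathsf B\mathsf C-cI)
\]
has an eigenvalue in $(-\infty,0]$. If $c_\star\le0$, no positive contraction rate is valid for all $f$. If $c_\star>0$, it is the worst-case contraction rate of \eqref{eq:method}. In that case, for every $c\in(0,c_\star)$, one linear change of state, independent of $f$, turns \eqref{eq:method} into the saddle flow of a function with modulus $c$.
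\end{corollary}
\begin{proof}
The triple $(\mathsf A^T,\mathsf C^T,\mathsf B^T)$ is a minimal realization of the same transfer matrix. Two minimal realizations are related by a unique similarity \cite{zdg}. So there is a unique invertible $\Sigma$ with
\[
\Sigma\mathsf A=\mathsf A^T\Sigma,\qquad\Sigma\mathsf B=\mathsf C^T,\qquad\mathsf B^T\Sigma=\mathsf C .
\]
Since $\Sigma^T$ solves the same equations, $\Sigma$ is symmetric, as in \cite{willems}. Hence \eqref{eq:method} reads $\Sigma\dot\zeta=-\nabla\hat S(\zeta)$, with
\[
\hat S(\zeta):=\tfrac12\zeta^T\Sigma\mathsf A\zeta+f(\mathsf C\zeta)-\zeta^T\Sigma\mathsf b .
\]
Choose coordinates in which $\Sigma$ is a signature matrix $J$. Then \eqref{eq:method} is the saddle flow of $\hat S$, which lies in the curvature class with $JH_-=\mathsf A+\mu\mathsf B\mathsf C$ and $JH_+=\mathsf A+l\mathsf B\mathsf C$. Apply Theorem~\ref{th:main} with $C=\sqrt{(l-\mu)/2}\,\mathsf C$. The function in part (b) corresponds to an admissible $f$ and to $b=0$.
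\end{proof}

\begin{remark}\label{rm:hb}
Contraction cannot be replaced by convergence in these results. The heavy-ball dynamics $\ddot x+\rho\dot x+\nabla f(x)=0$ converge for every $\rho>0$. At $c=0$, the product in Corollary~\ref{cor:complete} has trace $\rho^2-\mu-l$ and determinant $\mu l$. Hence $c_\star\le0$ whenever $\rho\le\sqrt l-\sqrt\mu$; compare \cite{monmarche} for quadratic metrics. In particular, for $l\ge9\mu$ the accelerated choice $\rho=2\sqrt\mu$ has no positive worst-case contraction rate, whatever metrics are used.
\end{remark}

\section{Conclusion}\label{sec:concl}

This paper shows that strong convexity-strong concavity, up to a Lorentz transformation, is the exact condition for contraction of saddle flows. This holds for a single function in quadratic metrics, and for every curvature class in arbitrary metrics, where it gives an explicit formula for the rate. The self-preconditioning flow then removes the need to know the coordinates, and matches the rate of the best linear certificate up to an absolute constant.

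Our results do not cover projections on the vector field. The new flow has $O(N^2)$ states and is not distributed, and we have not proved that it converges for functions that are merely convex-concave in unknown coordinates. These remain open directions.

\end{document}
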